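# Horizon-Free Superlinear Planning with First Derivatives in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that refines actions through a learned model can usually afford one rollout and its first derivatives per iteration, but no Hessians. For such a planner, Zhu et al. (2023) state an error bound with a quadratic term and a linear term. We show that the same information suffices for superlinear convergence, uniformly in the horizon $H$. Let $n$ be the state dimension plus the action dimension, and let $\tau_n>1$ solve $\tau^{n+1}=\tau^n+1$. From an initial error $\bar e$, our planner reaches error $\bar e^{\,\tau_n^k/(4n+6)}$ at iteration $k$. Its radius of convergence does not depend on $H$. It evaluates the model only along trajectories, knows no problem constants, and needs neither controllability nor any assumption on its iterates. For scalar actions and any state dimension we prove a matching lower bound: no deterministic first-order planner has order above $\tau_n+O(1/H)$. In the one-dimensional setting of Zhu et al., the best horizon-free order is therefore exactly $\tau_2=1.4655\ldots$

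## 1 Introduction

A differentiable model lets an agent improve a proposed action sequence before acting. Differential Dynamic Programming (DDP) does this at a quadratic rate, but it needs second derivatives, which are expensive for neural networks. Zhu et al. (2023) introduced D3P, a variant that uses first derivatives only. Their Theorem 1 states that one update satisfies

$$|a_h'-a_h^*|\le C\sum_{j=1}^H|a_j-a_j^*|^2+B\sum_{j=1}^H|a_j-a_j^*|. \tag{1}$$

The coefficient $B$ reflects the curvature of the model and need not be small. Hence (1) gives a linear rate at best, and the guarantee weakens as $H$ grows. The constants also depend on the iterate. For example, with $H=1$, reward $\cos a$ and target value $V_{max}=2$, their update is $a'=a-(2-\cos a)/\sin a$, which is unbounded as $a\to a^*=0$. A stronger theorem thus requires a different update.

It is natural to learn the missing curvature from earlier iterations, but there are two obstacles. (1) A general secant method learns one direction per iteration among $Hd_a$, so its guaranteed order tends to one as $H$ grows. (2) Learning all stages in parallel requires exciting all of them at once. A rollout cannot place its states freely, and some directions may be unreachable or only weakly reachable.

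We propose the Secant Probing Planner (SPP), which adds a small probe to each rollout. The probes are chosen so that any $n$ consecutive rollouts excite every direction at every stage, roughly in proportion to its reachability. Curvature then stays unknown only in directions where the next step cannot move far.

Our contributions are the following. (1) We replace $B$ in (1) by a factor that vanishes doubly exponentially, and the sum over stages by a maximum, with no dependence on $H$ (Theorem 1). (2) We prove a lower bound for all deterministic first-order planners (Theorem 2). (3) For scalar actions, we determine the optimal number of rollouts up to an additive constant (Corollary 1).

## 2 Related Work

**Differential dynamic programming:** With second derivatives, DDP and stagewise Newton methods converge quadratically (Murray & Yakowitz, 1984; Dunn & Bertsekas, 1989). Gauss–Newton variants such as iLQR are in general linearly convergent (Baumgärtner et al., 2023). Roulet et al. (2022) obtain global and locally quadratic rates for them, using cost Hessians and a surjectivity condition on the linearized dynamics.

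**Secant methods:** In dimension $p$, the secant method has order $\tau_p$ if its iterates stay in general position (Ortega & Rheinboldt, 1970). Polak (1974) secures such a condition through coordinate perturbations. Recently, Kumada et al. (2026) proved a global rate of order $\tau_{p-1}$ for a BFGS method that uses exact generalized eigenpairs of the Hessian. In planning, $p=Hd_a$, so these orders are $1+O(\log H/H)$.

**Structured curvature estimates:** Stagewise quasi-Newton updates go back to Bock & Plitt (1984) and, for DDP, to Sen & Yakowitz (1987). The theory of partitioned updates gives superlinear convergence without an order above one (Griewank & Toint, 1982). Closest in spirit are sparse differencing (Curtis et al., 1974) and successive column correction (Li, 1989), in which the number of column groups takes the place of the dimension. These methods use extra evaluations at coordinate displacements, which in planning are not trajectories.

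**Horizon-uniform analysis and other tools:** Our assumptions follow the work on exponential decay of sensitivity (Na & Anitescu, 2019; Shin & Zavala, 2021), with stabilizability in place of controllability. We borrow the weighting argument of Combes & Thomas (1973), the sign argument from Bang's (1951) solution of the plank problem, and the determinant analysis of weak greedy selection (DeVore et al., 2013). The lower bound is a resisting-oracle argument in the tradition of Brent et al. (1973) and Nemirovski & Yudin (1983).

To our knowledge, two things are new here: attaining order $\tau_n$ from one rollout per iteration, uniformly in $H$, and the matching lower bound for planning.

## 3 Preliminaries

**Planning problem.** Write $z_h=(x_h,a_h)\in\mathbb R^{d_x}\times\mathbb R^{d_a}$, where $d_x,d_a\ge1$ and $n=d_x+d_a$. A *trajectory* starts at a given $x_1$ and satisfies $x_{h+1}=f_h(z_h)$ for $h<H$. We maximize $\sum_{h=1}^Hr_h(z_h)$ over trajectories. A terminal critic can be included in $r_H$. We set $f_H=0$ and $\mathcal L_h(z,\lambda)=r_h(z)+\lambda^\top f_h(z)$. The initial trajectory $\bar z$ may come from a policy network.

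**First-order planners.** In each *round*, a planner chooses one point per stage, as a deterministic function of the earlier rounds. It then receives the values and first derivatives of $f_h$ and $r_h$ at these points. After $k$ rounds it reports an estimate $\hat z^k$. It may evaluate the dynamics when choosing its points, so a forward pass with state feedback followed by a backward pass is one round. In the lower bound, the planner knows the dynamics completely, and its points need not form a trajectory. The *order* of an error sequence $e_k\to0$ is $\liminf_k(\log(1/e_k))^{1/k}$.

**Notations.** The Euclidean and spectral norms are written $|\cdot|$. For vectors and matrices divided into stage blocks, let

$$\|w\|=\max_h|w_h|,\qquad \|X\|=\max\Big\{\max_h\sum_j|X_{hj}|,\ \max_j\sum_h|X_{hj}|\Big\}.$$

This matrix norm is submultiplicative, and $|X|\le\|X\|=\|X^\top\|$ and $\|Xw\|\le\|X\|\|w\|$.

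We abbreviate $\tau=\tau_n\in(1,2)$. Note that $\tau^n\le n+1$. Otherwise $\tau-1=\tau^{-n}<1/(n+1)$, which would give $\tau^n<e<n+1$.

## 4 Planning with First Derivatives

We first derive the planner and state its rate. We then show that for scalar actions the rate cannot be improved.

### 4.1 The Secant Probing Planner

**Feedback.** Linearize the dynamics along $\bar z$. Let $K_h$ be the optimal gains of the linear-quadratic regulator with cost $\sum_h|\delta z_h|^2$. We parametrize trajectories by offsets $w=(w_1,\dots,w_H)$ through

$$a_h=\bar a_h+K_h(x_h-\bar x_h)+w_h. \tag{2}$$

Let $z(w)$ be the resulting trajectory and $\mathcal R(w)$ its return. Let $J(w)$ be the Jacobian of $z(w)$, with blocks $J_{hj}=\partial z_h/\partial w_j$ and block rows $J_h$. Define costates by $\lambda_{H+1}(w)=0$ and

$$\lambda_h(w)=[\,I\ \ K_h^\top]\,\nabla_z\mathcal L_h(z_h(w),\lambda_{h+1}(w)). \tag{3}$$

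The first derivatives along $z(w)$ determine $J(w)$, $\lambda(w)$ and $\nabla\mathcal R(w)$.

Iteration $k$ rolls out $w^k=\hat w^k+\varepsilon_kv^k$, where $\hat w^k$ is the current estimate and $v^k$ is the probe. We write $z^k=z(w^k)$. The probe sizes $\varepsilon_k$ and memory lengths $m_k$ are

$$\beta=\frac{\log(1/\|\nabla\mathcal R(0)\|)}{4n+5},\qquad \varepsilon_k=e^{-\beta(\tau^k+k+n+3)},\qquad m_k=\lceil(\log\varepsilon_k)^2\rceil. \tag{4}$$

**Curvature.** For $k\ge n$, let $S_h$ and $Y_h$ be the $n\times n$ matrices whose columns, for $j=k-n,\dots,k-1$, are respectively

$$\frac{z_h^j-z_h^k}{\varepsilon_j}\qquad\text{and}\qquad\frac{\nabla_z\mathcal L_h(z_h^j,\lambda_{h+1}(w^k))-\nabla_z\mathcal L_h(z_h^k,\lambda_{h+1}(w^k))}{\varepsilon_j}.$$

These use stored derivatives only. Since $S_h$ may be singular, we take the ridge estimate

$$\hat M_h=Y_hS_h^\top(S_hS_h^\top+\varepsilon_{k-n}^2I)^{-1}. \tag{5}$$

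With $\hat M=\operatorname{diag}(\hat M_h)$, the update is

$$\hat{\mathcal Q}=\tfrac12J(w^k)^\top(\hat M+\hat M^\top)J(w^k),\qquad \hat w^{k+1}=w^k-\hat{\mathcal Q}^{-1}\nabla\mathcal R(w^k). \tag{6}$$

We will show that $\hat{\mathcal Q}$ is negative definite. Thus (6) solves a strictly concave linear-quadratic control problem, and one Riccati recursion computes it.

**Probes.** Let $T^i$ be $J(w^i)$ with the blocks $(h,j)$, $j\le h-m_i$, set to zero. Let $T_h^i$ be its block rows. At iteration $k$, each stage $h$ contributes at most $n$ unit *test vectors* in $\mathbb R^{Hd_a}$:

- the first coordinate vector of block $h$;
- for each $i$ with $\max(0,k-n+1)\le i<k$, a top right singular vector of

$$\Big(\varepsilon_i^2I+\sum_{j=i}^{k-1}T_h^iv^j(T_h^iv^j)^\top\Big)^{-1/2}T_h^i. \tag{7}$$

The vector from (7) is the input that best reaches what the probes since iteration $i$ have missed at stage $h$.

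One probe must serve all test vectors $g$. We form $s=\sum_g\sigma_gg$, initially with all signs $\sigma_g=1$. While some $g$ has $\sigma_gg^\top s<1/2$, we flip $\sigma_g$. We then set $v^k=s/\|s\|$.

**Algorithm 1** Secant Probing Planner (SPP)

```
Require: initial trajectory z̄.
1: Evaluate first derivatives along z̄. Compute the gains K_h and (4).
2: Set ŵ^0 = ... = ŵ^n = 0.
3: for k = 0, 1, 2, ... do
4:     Form the test vectors and the probe v^k.
5:     Roll out w^k = ŵ^k + ε_k v^k by (2), giving z^k.    # Forward pass.
6:     Evaluate first derivatives along z^k.
7:     if k ≥ n, compute ŵ^{k+1} by (3), (5) and (6).      # Backward pass.
8: end for
```

Each iteration is one round. By Lemma 2, its arithmetic cost is $H$ times a polynomial in $n$ and $\log(1/\varepsilon_k)$.

Our assumptions are stated in Appendix A. They ask for Lipschitz second derivatives near a local maximizer $z^*$, the second-order sufficient condition, and stabilizability, with constants $(L,\mu,\rho)$. For a $C^3$ model and fixed $H$, they hold with some constants whenever the Hessian of the return in the actions is negative definite at $z^*$.

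**Theorem 1.** *There is $e_*\in(0,1)$, depending only on $(L,\mu,\rho,n)$, with the following property. Let Assumptions 1 and 2 hold, with any horizon $H$, and let $0<\bar e=\|\bar z-z^*\|\le e_*$. Then Algorithm 1 is well defined, and for all $k\ge0$ the errors $e_k=\max_h|z_h^k-z_h^*|$ satisfy*

$$e_k\le\bar e^{\,\tau_n^k/(4n+6)}\qquad\text{and}\qquad e_{k+1}\le B_ke_k,\quad B_k=\bar e^{\,(\tau_n-1)\tau_n^k/(4n+6)}. \tag{8}$$

The second inequality is the counterpart of (1). It holds however large the curvature is, since the curvature affects only the radius $e_*$.

### 4.2 Optimality of the order

Stage Hessians are symmetric, and a planner might exploit this to beat the secant order. The next theorem shows that, for scalar actions, coupling between stages removes any such advantage as $H$ grows.

**Theorem 2.** *Let $\nu=d_x+1$. There is a constant $C_\nu$ such that the following holds for all integers $N\ge1$ and $H\ge C_\nu N$, and all $\eta_0>0$ that are small enough in terms of $H$ and the dimensions. For every first-order planner there is a problem such that:*

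- *the dynamics are linear, and there is a unique maximizer $z^*$;*
- *Assumptions 1 and 2 hold with $(L,\mu,\rho)=(2,\frac14,\frac12)$;*
- *the initial trajectory $\bar z=0$ has error at most $\eta_0$;*
- *for all $k\ge0$,*

$$\|\hat z^k-z^*\|\ge\eta_0^{\,(4\nu+4)^{1+\lfloor k/N\rfloor}\,\tau_\nu^k}. \tag{9}$$

**Corollary 1.** *Let $d_a=1$, and fix $L\ge2$, $\mu\in(0,\frac14]$ and $\rho\in[\frac12,1)$. The following hold, with implied constants depending only on $n$.*

*(i) Let $\Gamma\ge1$. Consider guaranteeing error $\eta_0^\Gamma$ from initial error at most $\eta_0$, for every $H$ and all small $\eta_0$. The least number of rounds that suffices is $\log\Gamma/\log\tau_n+O(1)$.*

*(ii) As $H\to\infty$, the best local order that a first-order planner can guarantee at horizon $H$ lies between $\tau_n$ and $\tau_n+O(1/H)$.*

For $d_a\ge2$ the bounds do not meet: the best horizon-free order lies in $[\tau_n,\tau_\nu]$. Since $\tau_p^p=1/(\tau_p-1)$ increases with $p$, we have $\log\tau_\nu/\log\tau_n\le n/\nu$. The leading term in the number of rounds used by SPP is therefore optimal within a factor $(d_x+d_a)/(d_x+1)$. This factor is below $2$ whenever $d_a\le d_x$.

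## 5 Conclusions and Future Work

One rollout and its first derivatives per iteration give order $\tau_{d_x+d_a}$, with a rate and a radius that do not depend on the horizon. For scalar actions this order is optimal. The results are local, assume exact arithmetic, and concern the given model rather than the true environment. We have not run experiments. The lower bound covers deterministic planners and uses stage-dependent rewards. The exact order for $d_a\ge2$ remains open.

## A Proofs of the Theorems

The assumptions concern a trajectory $z^*$ and constants $L\ge1$, $\mu>0$ and $\rho\in(0,1)$. Write $[A_h^*\ B_h^*]=Df_h(z_h^*)$.

**Assumption 1.** *On the unit ball around $z_h^*$, the functions $f_h$ and $r_h$ are twice differentiable. Their first and second derivatives are bounded by $L$, and their second derivatives are $L$-Lipschitz.*

**Assumption 2.**

*(a) There are costates $\lambda_h^*$, with $\lambda_{H+1}^*=0$, such that $\nabla_z\mathcal L_h(z_h^*,\lambda_{h+1}^*)=(\lambda_h^*,0)$.*

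*(b) Let $M_h=\nabla_z^2\mathcal L_h(z_h^*,\lambda_{h+1}^*)$. If $\delta x_1=0$ and $\delta x_{h+1}=A_h^*\delta x_h+B_h^*\delta a_h$, then $\sum_h\delta z_h^\top M_h\delta z_h\le-\mu\sum_h|\delta z_h|^2$.*

*(c) There are gains with $|K_h^\circ|\le L$ such that every product of $t$ consecutive matrices $A_h^*+B_h^*K_h^\circ$, with later stages on the left, has norm at most $L\rho^t$.*

The auxiliary lemmas are stated and proved in A.4. They do not depend on the theorems.

### A.1 Proof of Theorem 1

Here and in Lemmas 1–3, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $(L,\mu,\rho,n)$. Put

$$w_h^*=[-K_h\ \ I](z_h^*-\bar z_h),\qquad M=\operatorname{diag}(M_h),\qquad\mathcal Q=J(w^*)^\top MJ(w^*).$$

Then $z(w^*)=z^*$. By Lemma 1, for small $\bar e$ the quantities $\bar e$, $\|w^*\|$ and $\|\nabla\mathcal R(0)\|$ agree up to constant factors. Decreasing $e_*$ therefore makes $\beta$ as large as we wish. Since $m_k\le C\beta^24^k$, for any fixed $q,c>0$ we have

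$$\sup_{k\ge0}\ m_k^q\,e^{-c\beta(k+1)}\to0\quad\text{as }\beta\to\infty. \tag{10}$$

We prove by induction that

$$\|\hat w^j-w^*\|\le e^{-\beta(j+1)/2}\varepsilon_j. \tag{11}$$

Since $\|v^j\|=1$, this implies

$$\varepsilon_j/2\le\|w^j-w^*\|\le2\varepsilon_j. \tag{12}$$

In particular, $w^j$ lies in the ball of Lemma 1.

For $j\le n$, the right side of (11) is at least $e^{-\beta(7n+9)/2}$, because $\tau^n\le n+1$. The left side is $\|w^*\|\le Ce^{-\beta(4n+5)}$. So (11) holds for large $\beta$.

Now let $k\ge n$ and assume (11) for all $j\le k$. Write $i=k-n$, $\delta=\varepsilon_i$, $m=m_k$ and $T=T^i$. By Lemma 1(a), $\|J(w^i)-T\|\le C\varrho^{m_i}\le C\delta$. Hence

$$\|J(w)-T\|\le C\delta\qquad\text{whenever }\|w-w^*\|\le2\delta. \tag{13}$$

**Step 1: the displacements cover the reachable directions.** Let $V=[v^i,\dots,v^{k-1}]$, and let $\Theta$ have columns $(\hat w^j-w^k)/\varepsilon_j$ for $i\le j<k$. Integrating $J$ from $w^k$ to $w^j$ and using (12) and (13) gives

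$$S_h=T_h(V+\Theta)+O(\delta).$$

By (11) and (12), each column of $\Theta$ has norm $\|\cdot\|$ at most

$$\theta=e^{-\beta(i+1)/2}+2\varepsilon_k/\varepsilon_{k-1}\le3e^{-c\beta(k+1)}.$$

For $u\in\mathbb R^n$, the vector $T_h^\top u$ has at most $m$ nonzero blocks, so $|\Theta^\top T_h^\top u|\le\sqrt{nm}\,\theta\,|T_h^\top u|$. Lemma 3 now gives

$$|T_h^\top u|\le Cm^{2n}\big(\delta|u|+|S_h^\top u|\big)+Cm^{2n+1}\theta\,|T_h^\top u|.$$

By (10), the last coefficient is at most $1/2$. With $\Sigma_h=S_hS_h^\top+\delta^2I$, we conclude that

$$|\Sigma_h^{-1/2}T_h|\le Cm^{2n}. \tag{14}$$

**Step 2: the curvature is accurate in those directions.** On the segment from $z_h^k$ to $z_h^j$, the Hessian of $\mathcal L_h(\cdot,\lambda_{h+1}(w^k))$ is $M_h+O(\delta)$, by Assumption 1 and Lemma 1(a). The segment has length $O(\varepsilon_j)$, so $|Y_h-M_hS_h|\le C\delta$.

The error $E_h=\hat M_h-M_h$ satisfies

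$$E_h\Sigma_h^{1/2}=(Y_h-M_hS_h)S_h^\top\Sigma_h^{-1/2}-\delta^2M_h\Sigma_h^{-1/2}.$$

Since $|S_h^\top\Sigma_h^{-1/2}|\le1$ and $|\Sigma_h^{-1/2}|\le1/\delta$, we get $|E_h\Sigma_h^{1/2}|\le C\delta$. Hence $|E_h|\le C$, and (14) gives $|E_hT_h|\le Cm^{2n}\delta$.

Let $E=\operatorname{diag}(E_h)$ and $J=J(w^k)$. The matrix $ET$ has at most $m$ nonzero blocks in each block row and block column, so $\|ET\|\le Cm^{2n+1}\delta$. Moreover,

$$J^\top\hat MJ-\mathcal Q=J^\top ET+J^\top E(J-T)+(J^\top MJ-\mathcal Q).$$

The last two terms have norm $O(\delta)$, by (13) and Lemma 1(a). Taking symmetric parts yields

$$\|\hat{\mathcal Q}-\mathcal Q\|\le Cm^{2n+1}\delta. \tag{15}$$

**Step 3: the update.** Since $\delta\le e^{-\beta(k+1)}$, the right side of (15) is uniformly small by (10). Lemma 1(b) and a Neumann series show that $\hat{\mathcal Q}$ is negative definite and $\|\hat{\mathcal Q}^{-1}\|\le C$. By (6) and Lemma 1(b),

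$$\hat w^{k+1}-w^*=\hat{\mathcal Q}^{-1}\big[(\hat{\mathcal Q}-\mathcal Q)(w^k-w^*)+O(\varepsilon_k^2)\big].$$

Using $\tau^k+\tau^{k-n}=\tau^{k+1}$ in (4), we obtain

$$\|\hat w^{k+1}-w^*\|\le Cm^{2n+1}\varepsilon_{k-n}\varepsilon_k=Cm^{2n+1}e^{-\beta(k+2)}\varepsilon_{k+1}.$$

By (10), this proves (11) for $j=k+1$. Every requirement on $\beta$ was independent of $k$ and $H$.

Finally, (12) and Lemma 1(a) give $c\varepsilon_k\le e_k\le C\varepsilon_k$. For large $\beta$, it follows that

$$e_k\le e^{-\beta\tau^k},\qquad e_{k+1}/e_k\le Ce^{-\beta}e^{-\beta(\tau-1)\tau^k}\le e^{-\beta(\tau-1)\tau^k}.$$

For small $\bar e$ we have $e^{-\beta}\le(C\bar e)^{1/(4n+5)}\le\bar e^{1/(4n+6)}$, which proves (8). $\square$

### A.2 Proof of Theorem 2

It suffices to treat $d_a=1$, so that $n=\nu$. Any further action coordinate can be given the reward $-\frac12(\cdot)^2$ and no effect on the dynamics. In this subsection, constants may depend on $H$, but not on $\eta_0$ or the planner.

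The idea is to add small bumps to the rewards. Each bump preserves all earlier answers and moves the maximizer away from the next queries.

**The base problem.** Take

$$x_1=0,\qquad x_{h+1}=x_h+b_ha_h,\qquad r_h(z_h)=-\tfrac12a_h^2, \tag{16}$$

with the vectors $b_h$ of Lemma 5. Write $z=Ja$ and $G=JJ^\top$. Call a stage *marked* if its index is a multiple of $n$. With $D$ from Lemma 5 and $C_\nu=n(D+1)$, there are at least $DN+1$ marked stages.

The sum of all bumps will be $O(\eta_0)$ in the $C^3$ norm. Thus the return always has Hessian $-I+O(\eta_0)$ in $a$, and it has a unique maximizer. We use two facts.

*Response.* If new bumps have gradients $g=(g_h)$ at the current maximizer, then the maximizing trajectory moves by $Gg+O(\eta_0|g|)$. Indeed, the new return has gradient $J^\top g$ at the old actions, and Hessian $-I+O(\eta_0)$ everywhere.

*Avoidance.* Consider at most $H(N+1)$ affine functions of a vector $\alpha$, each with some coefficient of modulus at least a fixed positive constant. For every $R>0$, there is an $\alpha$ with entries in $[-CR,CR]$ at which all of them have modulus at least $5R$. To see this, draw $\alpha$ uniformly from that cube. Each function fails with probability $O(1/C)$, and a union bound applies for large $C$.

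**Epochs.** Divide the rounds into epochs of length $N$. An epoch starts with a number $\eta\le\eta_0$ and a maximizer $z^{(0)}$. At every marked stage, this maximizer is at distance at least $2\eta$ from all earlier queries at that stage. For the first epoch, take $\eta=\eta_0$.

Within an epoch, number the queries $y^1,\dots,y^N$. Let $\hat z^k$ be the estimate after $k$ of these rounds. Define

$$R_k=\eta\quad(-n\le k\le0),\qquad R_{k+1}=\eta R_kR_{k-n}\quad(k\ge0).$$

For $k\ge1$, let $\phi_h^k$ be an affine function with unit gradient $u_h^k$ that vanishes at $y_h^j$ for $\max(1,k-n+1)\le j\le k$. It exists because any $n$ points of $\mathbb R^n$ lie on a hyperplane. Let $u_h^0$ be any unit vector, and let $\mathcal A_0$ be the set of marked stages.

Before answering round $k$, we will add bumps so that the maximizer $z^{(k)}$ and a set $\mathcal A_k\subseteq\mathcal A_{k-1}$ satisfy

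$$\begin{gathered}|\mathcal A_k|\ge D(N-k)+1,\qquad\|z^{(k)}-z^{(k-1)}\|\le CR_k,\\ \|z^{(k)}-\hat z^{k-1}\|\ge4R_k,\qquad|\phi_h^k(z_h^{(k)})|\ge4R_k\quad(h\in\mathcal A_k).\end{gathered} \tag{17}$$

**One step.** Suppose that $k$ rounds have been answered, where $0\le k<N$. Then $y^{k+1}$ and $\hat z^k$ are determined.

Fix $h\in\mathcal A_k$, put $R=R_{k-n}$, and consider the closed ball of radius $R$ around $z_h^{(k)}$. Queries from earlier epochs are at distance at least $2\eta-C\eta^3>R$ from its center. For $1\le j\le k-n$, (17) gives

$$|y_h^j-z_h^{(k)}|\ge|\phi_h^j(z_h^{(k)})|\ge4R_j-CR_{j+1}>R_j\ge R.$$

So every answered query in the ball belongs to the last $n$ rounds of this epoch, and is a zero of $\phi_h^k$.

Fix a smooth function $\chi$ supported in the unit ball and equal to one near $0$. Let $|\alpha_h|\le CR_{k+1}$. If the ball contains no answered query, add to $r_h$ the bump

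$$\alpha_h\,(u_h^k)^\top(z-z_h^{(k)})\,\chi\big((z-z_h^{(k)})/R\big).$$

Otherwise $k\ge1$ and $|\phi_h^k|\le2R$ on the ball. In that case add

$$\alpha_h\,\frac{\phi_h^k(z)^2}{2\phi_h^k(z_h^{(k)})}\,\chi\big((z-z_h^{(k)})/R\big).$$

Either bump has zero value and zero gradient at every answered query. Its gradient at $z_h^{(k)}$ is $\alpha_hu_h^k$. Its $C^3$ norm is at most $C|\alpha_h|/R^2$ in the first case and $C|\alpha_h|/(R_kR)$ in the second. Both bounds are $O(\eta)$, since $R_k\le R$.

Apply Lemma 5 to $\mathcal A_k$, with $u_h=u_h^k$ and $u_h'=u_h^{k+1}$. After removing at most $D$ stages, we obtain a set $\mathcal A_{k+1}$ such that, for each $h\in\mathcal A_{k+1}$, the linear form

$$\Lambda_h(\alpha)=\sum_{j\in\mathcal A_k}\alpha_j\,(u_h^{k+1})^\top G_{hj}u_j^k$$

has a coefficient of modulus at least $\kappa$. Apply avoidance at scale $R_{k+1}$ to the functions

$$\phi_h^{k+1}(z_h^{(k)})+\Lambda_h(\alpha)\qquad\text{and}\qquad(u_h^{k+1})^\top(z_h^{(k)}-\hat z_h^k)+\Lambda_h(\alpha),\qquad h\in\mathcal A_{k+1}.$$

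The error in the response is $O(\eta_0R_{k+1})$, which is at most $R_{k+1}$. Hence (17) holds for $k+1$.

**Starting the next epoch.** Pick $j\in\mathcal A_N$. By the same distance estimates, the ball of radius $R_N$ around $z_j^{(N)}$ contains no answered query.

Put $\eta'=\eta R_N^2$. On this ball, add a bump of the first kind with an arbitrary gradient $g\in\mathbb R^n$ of size $O(\eta')$. Its $C^3$ norm is $O(\eta)$.

For every marked $h$, the upper left block of $G_{hj}$ is the positive definite matrix $W_{\min(h,j)}$ of Lemma 5. Avoidance at scale $\eta'$ therefore applies to the first coordinates of $z_h^{(N)}+G_{hj}g-y_h^k$, for all marked $h$ and $1\le k\le N$. At each marked stage, the new maximizer is then at distance at least $4\eta'$ from the queries of this epoch. It is at distance at least $\eta\ge2\eta'$ from older queries. The next epoch can start with $\eta'$.

**The limit.** Since $\eta'\le\eta^3$, the bumps are summable in $C^3$, with total norm $O(\eta_0)$ as claimed. The limiting problem agrees with every answer given. Its maximizer $z^*$ is the limit of the successive maximizers, so $\|z^*\|\le C\eta_0^3$. All movements after step $k$ of an epoch sum to $O(\eta R_k)$. By (17), $\|z^*-\hat z^{k-1}\|\ge3R_k$.

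**Normalization.** Replace $x_h$ by $\sigma2^{-h}x_h$, with $\sigma>0$ so small that the dynamics become $x_{h+1}=\frac12x_h+\tilde b_ha_h$ with $|\tilde b_h|\le\frac12$. This change of variables is fixed in advance. A planner for the rescaled problems thus induces a planner for (16), and we apply the construction to the latter.

The rescaled dynamics satisfy Assumption 2(c) with zero gains. Young's convolution inequality gives $\sum|\delta x_h|^2\le\sum|\delta a_h|^2$. The bumps remain $O(\eta_0)$ in $C^3$, so

$$\sum_h\delta z_h^\top M_h\delta z_h\le\big(-\tfrac12+C\eta_0\big)\sum_h|\delta z_h|^2.$$

For small $\eta_0$, Assumptions 1 and 2(b) follow with the stated constants. Assumption 2(a) holds because $z^*$ is a maximizer.

Rescaling changes distances by bounded factors. So the initial error is at most $\eta_0$, and within each epoch the error of $\hat z^{k-1}$ is at least $\eta R_k$.

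**The exponents.** Write $R_k=\eta^{t_k}$. The numbers $t_k+1$ equal $2$ for $-n\le k\le0$ and satisfy

$$t_{k+1}+1=(t_k+1)+(t_{k-n}+1).$$

Hence $t_k+1\le2\tau^{k+n}\le(2n+2)\tau^k$. It follows that

$$\eta R_k\ge\eta^{(2n+2)\tau^k},\qquad\eta'\ge\eta^{(4n+4)\tau^N}.$$

Now let $k$ count all rounds, and write $k=iN+j-1$ with $1\le j\le N$. The error after $k$ rounds is at least $\eta_0$ raised to the power

$$\big((4n+4)\tau^N\big)^i(2n+2)\tau^j\le(4n+4)^{i+1}\tau^k.$$

Since $i=\lfloor k/N\rfloor$, this proves (9). $\square$

### A.3 Proof of Corollary 1

(i) Counting the round at $\bar z$, SPP produces $z^k$ after $k+1$ rounds. By Theorem 1, it suffices that $\tau^k\ge(4n+6)\Gamma$. If $\bar z=z^*$, the gradient vanishes and the planner returns $\bar z$. Conversely, if $k$ rounds suffice, then Theorem 2 with $N=k+1$ gives $(4n+4)\tau^k\ge\Gamma$.

(ii) Theorem 1 gives order at least $\tau$. Theorem 2 with $N=\lfloor H/C_\nu\rfloor$ gives order at most $(4n+4)^{1/N}\tau=\tau+O(1/H)$. $\square$

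### A.4 Auxiliary lemmas

**Lemma 1.** *There are constants $c_0>0$ and $\varrho\in(0,1)$ such that the following holds for small $\bar e$. We have $|K_h|,|\lambda_h^*|,|M_h|\le C$. Moreover, for all $w,w'$ within distance $c_0$ of $w^*$ in the norm $\|\cdot\|$:*

*(a) $J_{hj}(w)=0$ for $j>h$, and $|J_{hj}(w)|\le C\varrho^{h-j}$ for $j\le h$. Also,*

$$\|J(w)-J(w')\|\le C\|w-w'\|,\qquad\|\lambda(w)-\lambda^*\|\le C\|w-w^*\|,$$

$$c\|w-w^*\|\le\|z(w)-z^*\|\le C\|w-w^*\|.$$

*(b) $\mathcal Q\preceq-cI$, $\ \|\mathcal Q\|+\|\mathcal Q^{-1}\|\le C$, and $\|\nabla\mathcal R(w)-\mathcal Q(w-w^*)\|\le C\|w-w^*\|^2$.*

*Proof.* We use a perturbation fact. Suppose that all products of $t\ge0$ consecutive matrices in a sequence have norm at most $C_0\rho_0^t$. If each matrix changes by at most $\xi$, then expanding the product bounds the new products by $C_0(\rho_0+C_0\xi)^t$.

By this fact, the gains $K_h^\circ$ also stabilize the linearization along $\bar z$. The cost-to-go matrices of the regulator therefore satisfy $I\preceq P_h\preceq CI$. With $\bar\Phi_h$ denoting its closed-loop matrices,

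$$P_h=I+K_h^\top K_h+\bar\Phi_h^\top P_{h+1}\bar\Phi_h.$$

Hence $|K_h|\le C$ and $\bar\Phi_h^\top P_{h+1}\bar\Phi_h\preceq(1-1/C)P_h$. So products of the $\bar\Phi_h$ decay exponentially.

Let $\Phi_h=\partial_xf_h+\partial_af_hK_h$. By the perturbation fact again, there are $c_1\in(0,1)$ and $\varrho<1$ such that products of $t$ consecutive $\Phi_h$ have norm at most $C\varrho^t$, provided each factor is evaluated within $c_1$ of $z_h^*$.

(a) The chain rule gives

$$J_{hh}=\begin{bmatrix}0\\I\end{bmatrix},\qquad J_{hj}=\begin{bmatrix}I\\K_h\end{bmatrix}\Phi_{h-1}\cdots\Phi_{j+1}\,\partial_af_j\quad(j<h).$$

Suppose that the stages before $h$ stay within $c_1$ of $z^*$ for all $w$ in the ball. Then $|J_{hj}|\le C\varrho^{h-j}$ on the ball. So $|z_h(w)-z_h^*|\le C\|w-w^*\|\le c_1$ if $c_0$ is small. Induction on $h$ proves both bounds for all stages. The reverse inequality follows from $w_h-w_h^*=[-K_h\ \ I](z_h(w)-z_h^*)$.

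Changing one factor at a time gives

$$|J_{hj}(w)-J_{hj}(w')|\le C(h-j)\varrho^{h-j}\|w-w'\|,$$

which is summable in either index.

Recursion (3) reads $\lambda_h=[I\ \ K_h^\top]\nabla r_h+\Phi_h^\top\lambda_{h+1}$, so its solution is bounded. Assumption 2(a) gives $\lambda(w^*)=\lambda^*$, which bounds $\lambda_h^*$ and $M_h$. The difference $\lambda(w)-\lambda^*$ obeys the same stable recursion with forcing $O(\|w-w^*\|)$.

(b) Since $v_h=[-K_h\ \ I](J(w^*)v)_h$, Assumption 2(b) gives

$$v^\top\mathcal Qv\le-\mu|J(w^*)v|^2\le-c|v|^2.$$

By (a), $|\mathcal Q_{hj}|\le C\varrho^{|h-j|}$, so $\|\mathcal Q\|\le C$. Let $\Delta_t=\operatorname{diag}(e^{th}I)$. For a small constant $t_0>0$ and $t=\pm t_0$,

$$\|\Delta_t\mathcal Q\Delta_t^{-1}-\mathcal Q\|\le C\sum_{s\ge1}\varrho^s(e^{t_0s}-1)\le c/2.$$

Thus $|\Delta_t\mathcal Q^{-1}\Delta_t^{-1}|\le2/c$. This gives $|(\mathcal Q^{-1})_{hj}|\le(2/c)e^{-t_0|h-j|}$, and so $\|\mathcal Q^{-1}\|\le C$.

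Finally, let $\ell_h(z)=\mathcal L_h(z,\lambda_{h+1}^*)-(\lambda_h^*)^\top x$. By telescoping, $\mathcal R(w)-\sum_h\ell_h(z_h(w))$ is constant. Hence

$$\nabla\mathcal R(w)=J(w)^\top\big(\nabla\ell_h(z_h(w))\big)_h.$$

Since $\nabla\ell_h(z_h^*)=0$, Assumption 1 and part (a) give

$$\nabla\ell_h(z_h(w))=M_hJ_h(w^*)(w-w^*)+O(\|w-w^*\|^2).$$

The last claim follows from the Lipschitz bound on $J$. $\square$

**Lemma 2.** *The sign search at iteration $k$ stops after at most $H(nm_k)^2/2$ flips. Every test vector $g$ then satisfies $|g^\top v^k|\ge1/(2nm_k)$.*

*Proof.* The matrix (7) is nonzero, so its top right singular vectors lie in the row space of $T_h^i$. Thus the test vectors of stage $h$ are supported on the blocks $h-m_k<j\le h$. Each block meets at most $nm_k$ test vectors. For any signs, therefore, $\|s\|\le nm_k$ and $|s|^2\le H(nm_k)^2$.

A flip increases $|s|^2$ by $4-4\sigma_gg^\top s>2$, which bounds the number of flips. Each flip changes only $O(nm_k)$ of the inner products being tested. At termination, $|g^\top s|\ge1/2$ for every $g$. $\square$

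**Lemma 3.** *Let $w^i$ lie in the ball of Lemma 1. Put $T=T_h^i$, $\delta=\varepsilon_i$, $m=m_{i+n}$ and $V=[v^i,\dots,v^{i+n-1}]$. Then, for all $u\in\mathbb R^n$,*

$$|T^\top u|\le Cm^{2n}\big(\delta|u|+|V^\top T^\top u|\big).$$

*Proof.* For $0\le p\le n$, let $\Xi_p=\delta^2I+\sum_{j=i}^{i+p-1}Tv^j(Tv^j)^\top$. We claim that, with $\gamma=c/m\le1$,

$$|\Xi_p^{-1/2}Tv^{i+p}|\ge\gamma\,|\Xi_p^{-1/2}T|\qquad(0\le p<n). \tag{18}$$

A top right singular vector $g$ of a matrix $X$ satisfies $|Xv|\ge|X|\,|g^\top v|$. So for $p\ge1$, the claim follows from (7) and Lemma 2. For $p=0$, we have $[-K_h\ \ I]Tv^i=v_h^i$, and the coordinate test vector gives $|v_h^i|\ge1/(2nm)$. Since $|T|\le C$ and $\Xi_0=\delta^2I$, the claim holds in this case too.

Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $TT^\top$. The span of its top $p+1$ eigenvectors contains a unit vector $y$ orthogonal to $Tv^i,\dots,Tv^{i+p-1}$. Then $\Xi_p^{-1/2}y=y/\delta$, so $|\Xi_p^{-1/2}T|\ge\sigma_{p+1}/\delta$.

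Put $\Omega=\delta^2I+TT^\top$. The rank-one determinant formula and (18) give

$$\det\Xi_n\ge\delta^{2n}\prod_{p=1}^n\big(1+\gamma^2\sigma_p^2/\delta^2\big)\ge\gamma^{2n}\det\Omega.$$

Since $T$ has at most $m$ nonzero blocks and $\|v^j\|=1$, we also have $\Xi_n\preceq nm\,\Omega$. The eigenvalues of $\Omega^{-1/2}\Xi_n\Omega^{-1/2}$ are thus at most $nm$, and their product is at least $\gamma^{2n}$. Each is therefore at least $\gamma^{2n}(nm)^{1-n}\ge cm^{-4n}$. Hence $TT^\top\preceq Cm^{4n}\Xi_n$, which proves the lemma. $\square$

The last two lemmas concern the system (16). We write $d=d_x=n-1$.

**Lemma 4.** *Let $P,F\subseteq\mathbb R^d$ be subspaces. Call a pair $(W,b)$, with $W$ a symmetric $d\times d$ matrix and $b\in\mathbb R^d$, degenerate for $(P,F)$ if there are nonzero $(p,q),(p',q')\in\mathbb R^d\times\mathbb R$ with*

$$p\in F,\quad Wp+bq\in P,\quad p'\in P^\perp,\quad Wp'+bq'\in F^\perp,\quad p'^\top Wp+qq'=0. \tag{19}$$

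*Then some nonzero polynomial in $(W,b)$, of degree at most $3d$, vanishes on all degenerate pairs.*

*Proof.* Let $U$ and $U'$ have orthonormal columns spanning $F$ and $P^\perp$, of dimensions $s$ and $s'$. By the singular value decomposition, we can choose them so that $U'^\top U$ is rectangular diagonal.

Put $X=U'^\top WU$. For the symmetric matrix $W=\sum_{l\le\min(s,s')}(U_lU_l'^\top+U_l'U_l^\top)$, the leading square block of $X$ is diagonal, with entries $1+(U_l'^\top U_l)^2$. So $X$ has full rank for some symmetric $W$.

Writing $p=U\alpha$ and $p'=U'\alpha'$, conditions (19) become

$$X\alpha+qU'^\top b=0,\qquad X^\top\alpha'+q'U^\top b=0,\qquad\alpha'^\top X\alpha+qq'=0.$$

If $s'>s$, the first equation forces $\det(Z^\top Z)=0$, where $Z=[X\ \ U'^\top b]$. This polynomial has degree at most $2d$. It is nonzero, as one sees by taking $X$ of full rank and $U'^\top b$ outside its range. The case $s>s'$ is symmetric and uses the second equation.

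If $s=s'$ and $X$ is invertible, the first two equations force $q,q'\ne0$. The third then becomes $1+b^\top UX^{-1}U'^\top b=0$. Hence

$$\det X\cdot\det(X+U'^\top bb^\top U)$$

vanishes on all degenerate pairs. This polynomial has degree at most $3d$, and it is nonzero when $b=0$ and $X$ is invertible. If $s=s'=0$, there are no degenerate pairs, and the polynomial is $1$. $\square$

**Lemma 5.** *There is an integer $D$, depending only on $d$, such that for every $H$ there are $b_1,\dots,b_H\in\mathbb R^d$ and $\kappa>0$ with the following properties.*

*(a) $W_h=\sum_{j<h}b_jb_j^\top$ is positive definite at every marked stage.*

*(b) Let $\mathcal A$ be a set of marked stages, and let $u_h,u_h'\in\mathbb R^n$ be unit vectors for $h\in\mathcal A$. Then all but at most $D$ stages $h\in\mathcal A$ satisfy $\max_{j\in\mathcal A}|u_h'^\top G_{hj}u_j|\ge\kappa$.*

*Proof.* Let $D_0$ be the dimension of the space of polynomials of degree at most $3d$ in $(W,b)$. Each marked stage $h$ is preceded by $d$ unmarked stages, which can add any positive definite matrix to $W_h$. So (a) can be ensured, and $(W_h,b_h)$ can be chosen freely in a nonempty open set, whatever the earlier marked pairs are.

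We choose the marked pairs in turn, so that evaluations at any $D_0$ or fewer of them are linearly independent on this polynomial space. To do so, take for each set of fewer than $D_0$ earlier pairs a nonzero polynomial vanishing on it. Then choose the new pair outside these finitely many zero sets. As a result, a nonzero polynomial of degree at most $3d$ vanishes at fewer than $D_0$ marked pairs.

Write $u_h=(p_h,q_h)$ and $u_h'=(p_h',q_h')$. Since $J_h^\top(p,q)=(b_1^\top p,\dots,b_{h-1}^\top p,q,0,\dots,0)$,

$$u_h'^\top G_{hj}u_j=\begin{cases}p_h'^\top(W_jp_j+b_jq_j),&j<h,\\ p_h'^\top W_hp_h+q_h'q_h,&j=h,\\ p_j^\top(W_hp_h'+b_hq_h'),&j>h.\end{cases} \tag{20}$$

For $h\in\mathcal A$, define

$$P_h=\operatorname{span}\{W_jp_j+b_jq_j:j\in\mathcal A,\ j<h\},\qquad F_h=\operatorname{span}\{p_j:j\in\mathcal A,\ j>h\}.$$

The spaces $P_h$ increase with $h$, and the spaces $F_h$ decrease. So the pair $(P_h,F_h)$ takes at most $2d+1$ values. For the same reason, all but at most $2d$ stages satisfy both $p_h\in F_h$ and $W_hp_h+b_hq_h\in P_h$.

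Suppose that, at such a stage $h$, (20) vanishes for every $j\in\mathcal A$. Then (19) holds, so $(W_h,b_h)$ is degenerate for $(P_h,F_h)$. By Lemma 4, this happens at fewer than $D_0$ stages for each value of the pair. Hence the maximum in (b) vanishes at no more than

$$2d+(2d+1)(D_0-1)\le D:=(2d+1)D_0$$

stages.

If $|\mathcal A|>D$, the $(D+1)$-th smallest of these maxima is therefore a positive continuous function of the unit vectors. It has a positive minimum by compactness. Taking the least such minimum over the finitely many sets $\mathcal A$ gives $\kappa$. $\square$
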